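\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper, margin = 1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{colorlinks = true, linkcolor = blue, citecolor = blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\define}{\stackrel{\Delta}{=}}
\newcommand{\bmin}{b_{\mathrm{min}}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\bphi}{\bar{\phi}}
\newcommand{\proofpart}[1]{\par\vspace{0.5em}\noindent\emph{#1}\par\noindent}

\title{Switching Between Two Estimation Models Can Destroy Geometric Convergence in Discrete-time Adaptive Iterative Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

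\begin{abstract}
Padmanabhan, Makam and George proved that discrete-time Adaptive Iterative Learning Control with multiple estimation models has square-summable identification errors, and their simulations show faster learning than with one model. This article asks how far their guarantee can be improved for a fixed reference and identical initial conditions. With one model, a locally Lipschitz nonlinearity and a damping gain below $1/5$, we prove that the tracking error decays geometrically from every initial estimate. With two models, nothing better than square-summability holds in general. Under either of their switching criteria, with ties left to the current model, every positive square-summable sequence whose consecutive ratios tend to one is, up to constant factors, the size of the first-sample tracking error for some initial estimates. For the same damping gains, this occurs for every plant that meets a nondegeneracy condition, including first-order linear plants, if the horizon is at least two and the known lower bound on the input gain is small enough. For a constant input gain, in the limit of small damping and large regressors, the critical ratio of the gain to its lower bound is two.
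\end{abstract}

\section{Introduction} \label{sec:Intro}

Iterative Learning Control (ILC) improves the execution of a repeated task by using the data of earlier trials \cite{AKM84, BTA06}. Trials are costly, so the rate of learning matters as much as its limit. Contraction-mapping designs learn at a geometric rate, but need a learning gain that suits the plant. Adaptive ILC estimates the plant instead. In the discrete-time scheme of Chi, Hou and Xu \cite{CHX08}, a lower bound on the input gain is enough prior knowledge, and the conclusion is asymptotic convergence.

In adaptive control, a standard way to improve transients is to run several estimators and use the one with the smallest identification error \cite{NB97, NX00}. Padmanabhan, Makam and George \cite{PMG} carried this idea over to Adaptive ILC. They switch either once per iteration or at every sample, and they prove that the identification errors of all models are square-summable over iterations. The tracking error inherits this property. Their theorems for one model and for many models have the same conclusions, while their simulations clearly favor many models. One would therefore expect a sharper analysis to give a rate, and a better rate with more models. We show that a sharper analysis does give a rate for one model, and that a second model can remove it entirely.

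The closest results on rates concern adaptation along the time axis. Miller \cite{Miller17} proves exponential stability for the ideal projection algorithm, and Shahab and Miller \cite{SM22} treat multiple models with that algorithm. The law in \cite{PMG} is the classical variant, with a constant in its denominator \cite{GS84}. For this variant, Shahab \cite{Shahab25} obtains an exponential bound with a constant offset, together with asymptotic set-point tracking. An example in \cite[Remark 2]{Miller17} rules out an exponential bound that is uniform in the initial state. That example uses a family of finite transients, and does not address the eventual rate of any one trajectory. Chaos and intermittence in adaptive loops are studied in \cite{MB86, EP93}, and limits of the adapted parameters in \cite{Townley96, Krstic96}. Arbitrarily slow convergence is known for alternating projections in infinite dimensions \cite{BDH09}. The closed loop considered here is finite-dimensional, noise-free and autonomous in the iteration index. We know of no earlier result in which switching among convergent estimators causes such a loss of rate.

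For the scheme of \cite{PMG}, with a fixed reference, identical initial conditions and a locally Lipschitz nonlinearity, we prove the following.
\begin{itemize}
\item A single model converges geometrically from every initial estimate, without persistent excitation, under a condition that holds for every damping gain $\beta<1/5$. The same is true of any number of models if switching stops.
\item Under this condition on $\beta$, two models can produce every slowly varying square-summable learning curve, under either switching criterion. We need a horizon of at least two, a nonzero derivative of the nonlinearity at one point, and a small enough lower bound $\bmin$ on the input gain $b$. Ties keep the current model, and the initial estimates depend on the desired curve.
\item If $b/\bmin<2/(1+\beta)$ at every sample, convergence is geometric under arbitrary switching. If $b/\bmin>2$, the slow curves already occur when $\beta$ is small and the regressors along the reference are large. The constant $2$ is therefore sharp.
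\end{itemize}

Section \ref{sec:Formulation} recalls the scheme. Section \ref{sec:Geometric} proves the geometric bounds, and Section \ref{sec:Slow} constructs the slow trajectories. Section \ref{sec:Examples} applies both to specific plants, and Section \ref{sec:Conclusion} lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm and $\ell_q$ for the space of $q$-summable sequences. A sequence is \emph{geometrically small} if it is $O(r^k)$ for some $r\in(0,1)$. The letter $C$ denotes positive constants that do not depend on the iteration $k$, and $f_k\asymp g_k$ means $C^{-1}g_k\le f_k\le Cg_k$ for all $k$.

\section{Problem Formulation} \label{sec:Formulation}

In iteration $k\ge1$ and at sample $t\in\mathcal{I}_T=\{0,\ldots,T-1\}$, the plant is
\begin{align}
x_{i,k}(t+1)&=x_{i+1,k}(t),\qquad i=1,\ldots,n-1,\nonumber\\
x_{n,k}(t+1)&=a^\top(t)\xi(x_k(t))+b(t)u_k(t)+d(t)=\theta^\top(t)\phi_k(t). \label{eq:Plant}
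\end{align}
Here $\xi:\mathbb{R}^n\to\mathbb{R}^p$ is known, $\theta=[a^\top,b,d]^\top$ is unknown, and $\phi_k=[\xi^\top(x_k),u_k,1]^\top$. The reference state $x_m(t)$ has the same shift structure, with $x_{n,m}(t+1)=\rho(t)$. The tracking error is $e_k(t)\define x_k(t)-x_m(t)$, and $e_{n,k}(t)$ is its last component.

\begin{assumption} \label{asm:Plant}
The function $\xi$ is locally Lipschitz, and $b(t)\ge\bmin>0$ for a known $\bmin$.
\end{assumption}

\begin{assumption} \label{asm:Task}
The reference does not depend on $k$, and $x_k(0)=x_m(0)$ for every $k$.
\end{assumption}

Both assumptions are in force throughout. The scheme of \cite{PMG} keeps $M$ estimates $\hat\theta_{j,k}(t)=[\hat a_{j,k}^\top(t),\hat b_{j,k}(t),\hat d_{j,k}(t)]^\top$. Their parametric errors are $\tth_{j,k}\define\theta-\hat\theta_{j,k}$, and their identification errors are $\hat e_{j,k}(t+1)\define\tth_{j,k}^\top(t)\phi_k(t)$. With a damping gain $\beta\in(0,1)$, the control and update laws are
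\begin{align}
u_k(t)&=\frac{\beta e_{n,k-1}(t+1)+\rho(t)-\hat a_{j^*,k}^\top(t)\xi(x_k(t))-\hat d_{j^*,k}(t)}{\hat b_{j^*,k}(t)}, \label{eq:Control}\\
\hat\theta_{j,k+1}(t)&=\mathrm{Proj}\left[\hat\theta_{j,k}(t)+\frac{\phi_k(t)}{1+\|\phi_k(t)\|^2}\,\hat e_{j,k}(t+1)\right], \label{eq:Update}
\end{align}
where $\mathrm{Proj}$ replaces $\hat b$ by $\max\{\hat b,\bmin\}$. There are two criteria for the index $j^*$:
\begin{align}
\text{Case 1:}&\qquad j_k^*=\arg\min_j\sum_{t\in\mathcal{I}_T}\hat e_{j,k-1}^2(t+1), \label{eq:Case1}\\
\text{Case 2:}&\qquad j_k^*(t)=\arg\min_j|\hat e_{j,k}(t)|,\qquad t=1,\ldots,T. \label{eq:Case2}
\end{align}
In Case 1, model $j_k^*$ is used throughout iteration $k$. In Case 2, model $j_k^*(t)$ is used for $u_k(t)$ when $t<T$, and model $j_k^*(T)$ is used for $u_{k+1}(0)$. The scheme starts with model 1, with $e_{n,0}=0$, and with estimates satisfying $\hat b_{j,1}(t)\ge\bmin$. A tie is resolved in favor of the model in use.

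Let $\bar u(t)$ be the input that gives exact tracking. Thus $\bphi(t)\define[\xi^\top(x_m(t)),\bar u(t),1]^\top$ satisfies $\theta^\top(t)\bphi(t)=\rho(t)$. Put
$$
\lambda(t)\define\frac{1}{1+\|\bphi(t)\|^2}\in\left(0,\tfrac12\right].
$$
We say that the \emph{damping condition} holds at $t$ if
\begin{equation} \label{eq:Damping}
\beta+\lambda(t)+3\beta\lambda(t)<1,\qquad\text{or equivalently}\qquad \beta<\frac{\|\bphi(t)\|^2}{4+\|\bphi(t)\|^2}.
\end{equation}

\begin{remark}
Since $\|\bphi(t)\|\ge1$, the damping condition holds whenever $\beta<1/5$. It also holds for the value $\beta=1/5$ used in \cite{PMG}, unless $\xi(x_m(t))$ and $\bar u(t)$ both vanish.
\end{remark}

\begin{remark}
No rule for ties is specified in \cite{PMG}. Our convention is used only in Theorem \ref{thm:Slow}, and there only for Case 2 with $T>2$.
\end{remark}

\section{Conditions for Geometric Convergence} \label{sec:Geometric}

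Under Assumption \ref{asm:Task}, the regressor at each sample converges to a constant vector. It is not persistently exciting, and the estimates need not approach $\theta(t)$. Their limit could give a marginally stable learning loop, or lie on the boundary of the projection. These two possibilities are the main obstacles to a rate.

\subsection{Error Equations}

Fix $t$ and omit it from the notation. Write
$$
y_k=e_{n,k}(t+1),\quad \eta_{j,k}=\hat e_{j,k}(t+1),\quad \lambda_k=\frac{1}{1+\|\phi_k\|^2},\quad s_{j,k}=\tth_{j,k}^\top\bphi,\quad c_{j,k}=1-\frac{\hat b_{j,k}}{b}.
$$
Let $\iota=[0^\top,1,0]^\top$ be the unit vector of the input coordinate, and let $P$ be the orthogonal projector onto $\bphi^\perp$. The last entry of $\bphi$ is $1$, so $P\iota\ne0$. Put $\Delta\xi_k=\xi(x_k(t))-\xi(x_m(t))$. From $y_k=\theta^\top(\phi_k-\bphi)$ and \eqref{eq:Plant}--\eqref{eq:Update},
\begin{align}
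\phi_k&=\bphi+(y_k/b)\iota+\omega_k, &&\omega_k=[\Delta\xi_k^\top,\,-a^\top\Delta\xi_k/b,\,0]^\top, \label{eq:phi}\\
\tth_{j,k+1}&=\tth_{j,k}-\lambda_k\eta_{j,k}\phi_k-\pi_{j,k}\iota, &&0\le\pi_{j,k}\le\max\{0,-\lambda_k\eta_{j,k}u_k\}, \label{eq:theta}\\
y_k&=\beta y_{k-1}+\eta_{j^*,k}, &&\eta_{j,k}=s_{j,k}+c_{j,k}y_k+\tth_{j,k}^\top\omega_k. \label{eq:y}
\end{align}
Here $\pi_{j,k}$ is the correction made by $\mathrm{Proj}$. If $\pi_{j,k}=0$, then $\tth_{j,k+1}^\top\phi_k=\lambda_k\eta_{j,k}$, and so
\begin{equation} \label{eq:eta}
\eta_{j,k+1}=\lambda_k\eta_{j,k}+\tth_{j,k+1}^\top(\phi_{k+1}-\phi_k).
\end{equation}

The first lemma uses the energy argument of \cite{PMG}. We add the boundedness of the input and the existence of limits of the estimates.

\begin{lemma} \label{lem:Basic}
For any $M$, any switching and each $t$, the sequences $y_k$ and $\eta_{j,k}$ are in $\ell_2$, and $\pi_{j,k}$ is in $\ell_1$. Each $\tth_{j,k}$ has a limit $\tth_{j,\infty}$, and
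\begin{equation} \label{eq:Limit}
\tth_{j,k}-\tth_{j,\infty}=\sum_{i\ge k}\left(\frac{\lambda_i\eta_{j,i}y_i}{b}+\pi_{j,i}\right)P\iota+\frac{s_{j,k}}{\|\bphi\|^2}\bphi+\sum_{i\ge k}\lambda_i\eta_{j,i}P\omega_i.
\end{equation}
\end{lemma}

\begin{proof}
Each component of $e_k(t)$ is zero or equals $e_{n,k}(t')$ for some $t'\le t$. By induction on $t$, we may therefore assume $\omega_k\in\ell_2$. The projection does not increase the parametric error, so
$$
\|\tth_{j,k+1}\|^2\le\|\tth_{j,k}\|^2-\lambda_k\eta_{j,k}^2.
$$
Hence $\tth_{j,k}$ is bounded and $\sum_k\lambda_k\eta_{j,k}^2<\infty$. In particular, $\eta_{j,k}=o(1+|y_k|)$ by \eqref{eq:phi}. Then $|y_k|\le\beta|y_{k-1}|+o(1+|y_k|)$, so $y_k$ is bounded and $\lambda_k$ is bounded away from zero. Thus $\eta_{j,k}\in\ell_2$ for each $j$, and \eqref{eq:y} gives $y_k\in\ell_2$ and $s_{j,k}\to0$. Applying $P$ to \eqref{eq:theta},
$$
P\tth_{j,k}-P\tth_{j,k+1}=(\lambda_k\eta_{j,k}y_k/b+\pi_{j,k})P\iota+\lambda_k\eta_{j,k}P\omega_k.
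$$
The terms containing $\eta_{j,k}$ are in $\ell_1$. Since $\pi_{j,k}\ge0$ and $\tth_{j,k}$ is bounded, $\pi_{j,k}$ is in $\ell_1$ too. Summing gives the limit and \eqref{eq:Limit}.
\end{proof}

A model whose relative gain error is frozen at $c<1$ gives a learning loop with the characteristic polynomial
\begin{equation} \label{eq:chi}
\chi_c(x)=(1-c)x^2+(c-\beta-\lambda)x+\beta\lambda.
\end{equation}

\begin{lemma} \label{lem:Roots}
Assume \eqref{eq:Damping}, and let $c_\star=c_\star(t)\define(1+\beta)(1+\lambda)/2$. If $c<c_\star$, both roots of $\chi_c$ lie in the open unit disc. If $c_\star\le c<1$, then $\chi_c(x)=(1-c)(x+U)(x+\nu)$ with $0<\nu<1\le U$, and $U=1$ exactly when $c=c_\star$.
\end{lemma}

\begin{proof}
We have $\chi_c(1)=(1-\beta)(1-\lambda)>0$, $\chi_c(0)>0$ and $\chi_c(-1)=2(c_\star-c)$. Condition \eqref{eq:Damping} says that $\beta\lambda<1-c_\star$, so the product of the roots is in $(0,1)$ for $c\le c_\star$. The claims follow from Jury's test and these signs.
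\end{proof}

\subsection{Convergence Analysis}

\begin{theorem} \label{thm:Geometric}
Consider \eqref{eq:Plant}--\eqref{eq:Update} under Assumptions \ref{asm:Plant} and \ref{asm:Task}, with any number of models, any initial estimates and any switching. Suppose that at each $t\in\mathcal{I}_T$ one of the following holds:
\begin{enumerate}
\item The damping condition \eqref{eq:Damping} holds, and the same model is used at $t$ in all sufficiently late iterations. The latter is automatic when $M=1$.
\item $(1+\beta)b(t)<2\bmin$.
\end{enumerate}
Then $\max_t\|e_k(t)\|\le Cr^k$ for some $C$ and $r<1$, which may depend on the trajectory.
\end{theorem}

\begin{proof}
By induction on $t$, assume $\omega_k=O(r^k)$ with $0<r<1$. We must show that $y_k$ is geometrically small. Parts 1--4 treat condition 1, and Part 5 treats condition 2. All estimates are for large $k$.

\proofpart{Part 1: Drift of the Estimates:}
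Drop the index of the model in use, so that $\eta_k=y_k-\beta y_{k-1}$. Let $c=\lim c_k<1$, and define
\begin{gather*}
h_k=\frac{y_{k-1}^2}{b}+\sum_{i\ge k}\left(\frac{\lambda_i\eta_iy_i}{b}+\pi_i\right),\\
E_k=y_{k-1}^2+r^k,\qquad B_k=|y_{k-1}|+|y_k|+\sum_{i\ge k}y_i^2+r^k.
\end{gather*}
Since $\eta_iy_i\ge(1-\beta/2)y_i^2-(\beta/2)y_{i-1}^2$ and $\lambda_i\to\lambda$,
\begin{equation} \label{eq:h}
h_k\ge C^{-1}\sum_{i\ge k}y_i^2\ge0.
\end{equation}
Equation \eqref{eq:Limit} and its input coordinate become
\begin{align}
\tth_k-\tth_\infty&=h_kP\iota+s_k\bphi/\|\bphi\|^2+O(E_k), \label{eq:Drift}\\
b(c_k-c)&=\|P\iota\|^2h_k+\bar us_k/\|\bphi\|^2+O(E_k). \label{eq:DriftC}
\end{align}
By \eqref{eq:y},
\begin{equation} \label{eq:s}
s_k=(1-c)y_k-\beta y_{k-1}-(c_k-c)y_k+O(r^k).
\end{equation}
The last coordinate of \eqref{eq:theta} reads $\lambda_k\eta_k=\tilde d_k-\tilde d_{k+1}$. By \eqref{eq:phi}, $\lambda_k-\lambda$ is a constant multiple of $y_k$ up to $O(y_k^2+r^k)$. Summing shows that the series $\sum y_i$ converges, with
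\begin{equation} \label{eq:Sum}
\lambda(1-\beta)\sum_{i\ge k}y_i=\tilde d_k-\tilde d_\infty+O(B_k).
\end{equation}

\proofpart{Part 2: Interior Limit:}
Suppose $\hat b_\infty>\bmin$. Then $\pi_k=0$ eventually, and \eqref{eq:eta} gives
\begin{equation} \label{eq:Rec}
(1-c_{k+1})y_{k+1}+(c_{k+1}-\beta-\lambda_k)y_k+\beta\lambda_ky_{k-1}=O(r^k).
\end{equation}
If $c<c_\star$, this is a vanishing perturbation of a stable recursion with geometrically small forcing, and we are done.

For $c\ge c_\star$, we use the cone argument behind the Poincar\'e--Perron theorem \cite{Elaydi05}. Take $U,\nu$ from Lemma \ref{lem:Roots}, and set $q_k=y_k+\nu y_{k-1}$ and $Q_k=|y_k+Uy_{k-1}|+r^{k/2}$. By \eqref{eq:Rec},
$$
q_{k+1}=-Uq_k+o(|q_k|+Q_k),\qquad Q_{k+1}\le\max\{\nu,\sqrt r\}\,Q_k+o(|q_k|+Q_k).
$$
If $|q_k|\le Q_k$ for all large $k$, then $Q_k$ is geometrically small, and so is $y_k$. Otherwise $|q_k|>Q_k$ for arbitrarily large $k$. This inequality then persists, and $Q_k/|q_k|\to0$. Consequently $y_{k+1}/y_k\to-U$ and $r^{k/2}=o(|y_k|)$. Since $y_k\to0$, we must have $U=1$ and $c=c_\star$.

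\proofpart{Part 3: Exclusion of the Marginal Case:}
We show that this last alternative is impossible. Let $\mathcal S$ be the linear space of sequences in $\ell_2$ whose series converge. It contains $\ell_1$, and by Part 1 it contains $y_k$ and $\lambda_k-\lambda$. Insert \eqref{eq:s} into \eqref{eq:DriftC} and solve for $c_k-c$. The result is
$$
c_k-c=\bar h_k+f_k,\qquad \bar h_k=\frac{\|P\iota\|^2h_k}{b+\bar uy_k/\|\bphi\|^2}\ge0,\qquad \bar h_k\to0,\qquad f\in\mathcal S.
$$
Let $\delta_k=\log(-y_k/y_{k-1})$, which tends to zero. Dividing \eqref{eq:Rec} by $y_k$,
$$
(1-c_{k+1})\exp(\delta_{k+1})=c_{k+1}-\beta-\lambda_k-\beta\lambda_k\exp(-\delta_k)+O(r^{k/2}).
$$
Here $\nu=\beta\lambda/(1-c)$. Taylor expansion gives, for some $f'\in\mathcal S$,
\begin{equation} \label{eq:delta}
\delta_{k+1}=\nu\delta_k+\frac{2}{1-c}\,\bar h_{k+1}+f_k'+O(\delta_k^2+\bar h_{k+1}^2).
\end{equation}
In particular, $|\delta_{k+1}|\le\frac{1+\nu}{2}|\delta_k|+C\bar h_{k+1}+|f_k'|$. Summing from a fixed large index up to $K$, we get $\sum^K\delta_k^2\le C+C\sum^K\bar h_k^2$. Summing \eqref{eq:delta} then yields
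$$
(1-\nu)\sum\nolimits^K\delta_k\ge\sum\nolimits^K\left(2\bar h_k-C\bar h_k^2\right)-C.
$$
The right side is bounded below, because $0\le\bar h_k\to0$. Thus $\log|y_K|$ is bounded below, which contradicts $y_K\to0$.

\proofpart{Part 4: Limit on the Boundary:}
Suppose $\hat b_\infty=\bmin$. Then $c_k\le c$, and \eqref{eq:DriftC} gives
\begin{equation} \label{eq:Boundary}
\|P\iota\|^2h_k+\bar us_k/\|\bphi\|^2\le CE_k.
\end{equation}
If $\bar u=0$, then by \eqref{eq:h} the tails $S_k=\sum_{i\ge k}y_i^2$ satisfy $S_k\le C(S_{k-1}-S_k)+Cr^k$. Hence they are geometrically small.

Let $\bar u\ne0$. By \eqref{eq:h} and \eqref{eq:Boundary}, $h_k=O(|s_k|+E_k)$, so \eqref{eq:Drift} gives
\begin{equation} \label{eq:Close}
\tth_k-\tth_\infty=O(|s_k|+E_k)=O(|y_{k-1}|+|y_k|+r^k).
\end{equation}
Now \eqref{eq:Sum} shows that $\sum_{i\ge k}y_i=O(B_k)$, and \eqref{eq:s} shows that $\sum_{i\ge k}s_i=O(B_k)$. By \eqref{eq:Boundary}, $\bar us_i\le CE_i$. Thus $s_i$ has a fixed sign up to $O(E_i)$, and $\sum_{i\ge k}|s_i|=O(B_k)$. From \eqref{eq:Close} and $\lambda_i\eta_i=\tilde d_i-\tilde d_{i+1}$ we obtain $\sum_{i\ge k}|\eta_i|=O(B_k)$. As $|y_i|\le\beta|y_{i-1}|+|\eta_i|$, the tails $S_k'=\sum_{i\ge k}|y_i|$ are also $O(B_k)$. The term $\sum_{i\ge k}y_i^2=o(S_k')$ in $B_k$ can be absorbed. This leaves $S_{k+1}'\le C(S_{k-1}'-S_{k+1}')+Cr^k$, so $S_k'$ is geometrically small.

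\proofpart{Part 5: Arbitrary Switching:}
Under condition 2, every limit $c_{j,\infty}$ is less than $(1-\beta)/2$. We can therefore choose $L_j$ with $|c_{j,\infty}|<L_j<1-c_{j,\infty}-\beta$. Write $\pi_{j,k}=-\vartheta_{j,k}\lambda_k\eta_{j,k}u_k$ with $\vartheta_{j,k}\in[0,1]$. By \eqref{eq:theta} and \eqref{eq:y},
\begin{align*}
s_{j,k+1}&=(1-\gamma_{j,k})s_{j,k}-\gamma_{j,k}c_{j,k}y_k+O(r^k),\\
(1-c_{j^*,k})y_k&=\beta y_{k-1}+s_{j^*,k}+O(r^k),
\end{align*}
where $\gamma_{j,k}=\lambda_k(\phi_k^\top\bphi-\vartheta_{j,k}u_k\bar u)$. Since $\phi_k\to\bphi$ and $\|\bphi\|^2-\bar u^2\ge1$, we have $\gamma_{j,k}\in[\lambda/2,1]$. Let $R_k=\max\{|y_{k-1}|,\max_j|s_{j,k}|/L_j\}$. The second equation gives $|y_k|\le\varrho R_k+Cr^k$ for a constant $\varrho<1$. The first then gives
$$
R_{k+1}\le\left(1-\tfrac{\lambda}{2}(1-\varrho)\right)R_k+Cr^k.
$$
Hence $R_k$ is geometrically small.
\end{proof}

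Hysteresis is a classical way to stop switching \cite{MMG92}. Here it also secures a rate.

\begin{corollary} \label{cor:Hyst}
Assume \eqref{eq:Damping} at every $t$. Modify either criterion so that the model in use is replaced only by one whose criterion value is smaller by a fixed positive amount. Then the tracking error is geometrically small.
\end{corollary}

\begin{proof}
All criterion values tend to zero by Lemma \ref{lem:Basic}. Switching therefore stops, and Theorem \ref{thm:Geometric} applies.
\end{proof}

Under the damping condition, then, slow learning requires both endless switching and a conservative $\bmin$. The next section shows that the original criteria do produce it.

\section{Slow Convergence with Two Estimation Models} \label{sec:Slow}

Call a positive sequence $A_k$ a \emph{profile} if it is in $\ell_2$ and $A_{k+1}/A_k\to1$. Our aim is to obtain $|e_{n,k}(1)|\asymp A_k$ for any given profile.

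The construction uses two samples. At $t=0$, model 1 contracts the error and model 2 expands it, so a suitable switching sequence keeps the error near $A_k$. The gain estimates hardly move, since $\sum A_k^2$ can be made small. The difficulty is to make the criterion choose this sequence. For that, we make the learning loop at $t=1$ unstable. The bounded solution of an unstable recursion depends on future inputs, as in stable inversion \cite{DCP96}. Along that solution, the identification errors of iteration $k$ reveal the model intended for iteration $k+1$. We arrange for the criterion to select exactly that model.

\subsection{Initial Estimates and Error Equations} \label{sec:Initial}

Given $\varepsilon>0$, replace $A_k$ by a small multiple of $A_{\max\{k,k_0\}}$ with $k_0$ large. This does not affect the relation $\asymp$, and it allows us to assume
\begin{equation} \label{eq:Profile}
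\sum_kA_k^2\le\varepsilon^2,\qquad (1+\varepsilon)^{-1}\le A_{k+1}/A_k\le1+\varepsilon.
\end{equation}
Until the end of the proof of Theorem \ref{thm:Slow}, constants in $O(\cdot)$ and $\asymp$ are independent of $k$ and $\varepsilon$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $k$. The number $\varepsilon$ is always chosen last.

\begin{lemma} \label{lem:Small}
Fix a sample, and let $\psi_{i+1}=\psi_i-\lambda_i(\psi_i^\top\phi_i)\phi_i$. Suppose that $\psi_1=O(1)$, $\psi_1^\top\bphi=O(A_1)$, and $\phi_i-\bphi=O(A_i)$ for $i\le k$. Then $\psi_i^\top\bphi=O(A_i)$ and $\psi_i=\psi_1+O(\varepsilon)$ for $i\le k+1$.
\end{lemma}

\begin{proof}
The norm of $\psi_i$ does not increase. Since $\psi_{i+1}^\top\phi_i=\lambda_i\psi_i^\top\phi_i$, we have $|\psi_{i+1}^\top\bphi|\le\frac12|\psi_i^\top\bphi|+O(A_i)$. This proves the first claim. It follows that $P(\psi_{i+1}-\psi_i)=O(A_i^2)$, and \eqref{eq:Profile} gives the second.
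\end{proof}

The recursion in Lemma \ref{lem:Small} is \eqref{eq:theta} without projection. If $\hat b_{j,1}$ exceeds $\bmin$ by a fixed margin, the lemma shows that the projection stays inactive for as long as its hypotheses hold.

For now we \emph{prescribe} the switching. In iteration $k$, model $\sigma_k$ is used at $t=0$ and model $\tau_k$ at $t=1$, with $\sigma_1=1$. From here on,
$$
y_k=e_{n,k}(1),\quad z_k=e_{n,k}(2),\quad \eta_{j,k}=\hat e_{j,k}(2),\quad \lambda=\lambda(0),\quad \lambda'=\lambda(1).
$$
At each $t\ge2$, both models receive the same initial estimate. They then remain equal at that sample.

\subsubsection{The sample $t=0$}

Take constants $0<c_1<c_2<1$ with $(1-c_2)b(0)>\bmin$, and set
$$
\tth_{j,1}(0)=c_j\psi_1,\qquad \psi_1=\left[0^\top,\;b(0),\;(1-c_1)A_1-b(0)\bar u(0)\right]^\top.
$$
Let $\psi_k$ evolve as in Lemma \ref{lem:Small}, and put $w_k=\psi_k^\top\phi_k(0)$. At this sample $\omega_k=0$, so \eqref{eq:y} gives $w_1=A_1$ and $y_1=c_1A_1$.

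Suppose $y_i=O(A_i)$ for $i\le k$. By Lemma \ref{lem:Small} the projection is inactive, so $\hat e_{j,i}(1)=c_jw_i$ for $i\le k+1$. With $c=c_{\sigma_{k+1}}$, equations \eqref{eq:y} and \eqref{eq:eta} give
\begin{equation} \label{eq:First}
w_{k+1}=(\lambda+o(1))w_k+(1+o(1))(y_{k+1}-y_k),\qquad y_{k+1}=\beta y_k+cw_{k+1}.
\end{equation}
Without the $o(1)$ terms, this linear system has the roots of $\chi_c$ as its eigenvalues. If $m_k\define y_k/w_k$ lies in a fixed compact subset of $(\lambda/(1-\beta),\infty)$, then \eqref{eq:First} yields
\begin{equation} \label{eq:Ratio}
-\frac{w_{k+1}}{w_k}=\frac{(1-\beta)m_k-\lambda}{1-c}+o(1),\qquad m_{k+1}=f_c(m_k)+o(1),
\end{equation}
where
$$
f_c(m)\define c-\frac{(1-c)\beta m}{(1-\beta)m-\lambda}.
$$
On this range, $f_c(m)$ is less than $c$ and is increasing in both $c$ and $m$.

\subsubsection{The sample $t=1$}

Define $v_1=A_1$ and
\begin{equation} \label{eq:v}
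v_{k+1}=\lambda'v_k+y_{k+1}-y_k.
\end{equation}

\begin{lemma} \label{lem:Second}
Suppose that $y_k=O(A_k)$ for all $k$, that \eqref{eq:Damping} holds at $t=1$, and that the partial derivative $\zeta=\partial\xi/\partial x_n$ exists and is nonzero at $x_m(1)$. Fix real numbers $g_1,g_2$, and fix $c'\in(c_\star(1),1)$ with $(1-c')b(1)>\bmin$. Let $U>1>\nu$ be given by Lemma \ref{lem:Roots} for $c'$ and $\lambda'$. For small $\varepsilon$, there are initial estimates at $t=1$ such that, for all $k\ge1$,
\begin{align}
\eta_{j,k}&=z_k-\beta z_{k-1}+(g_j-g_{\tau_k})v_k+o(A_k), \label{eq:SecondEta}\\
z_k+\nu z_{k-1}&=\frac{1}{(1-c')U}\sum_{i\ge0}(-U)^{-i}F_{k+i}+o(A_k), \label{eq:SecondZ}
\end{align}
where $F_k=g_{\tau_{k+1}}v_{k+1}-\lambda'g_{\tau_k}v_k$.
\end{lemma}

\begin{proof}
All parameters in this proof are taken at $t=1$. The state $x_k(1)$ differs from $x_m(1)$ only in its last component, and the difference is $y_k$. So \eqref{eq:phi} gives
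$$
\phi_k=\bphi+y_k\bar\zeta+(z_k/b)\iota+o(A_k),\qquad \bar\zeta=[\zeta^\top,\,-a^\top\zeta/b,\,0]^\top.
$$
Choose $\tilde b_{j,1}=c'b$. Since $\zeta\ne0$, we can choose $\tilde a_{j,1}$ so that $\tth_{j,1}^\top\bar\zeta=g_j$. Finally, choose $\tilde d_{j,1}$ so that $\tth_{j,1}^\top\bphi=s+g_j(v_1-y_1)$, where $s$ is a free parameter. Then
$$
\eta_{j,1}=s+g_jv_1+c'z_1+o(A_1),
$$
with a remainder independent of $s$. As $z_1=\eta_{\tau_1,1}$, the value $z_1$ is a nonconstant affine function of $s$, and $s=O(|z_1|+A_1)$. We use $z_1$ as the parameter.

Let $q_k=z_k+\nu z_{k-1}$, fix $K>0$, and suppose that $|q_i|\le KA_i$ for $i\le k$. Then $z_i=O(A_i)$ for $i\le k$, so Lemma \ref{lem:Small} applies to both models. Solving \eqref{eq:y} for $z_{k+1}$ also gives $z_{k+1}=O(A_k)$. For $i\le k$, equations \eqref{eq:eta} and \eqref{eq:v} now give
\begin{equation} \label{eq:Common}
\eta_{j,i+1}-g_jv_{i+1}=\lambda'(\eta_{j,i}-g_jv_i)+c'(z_{i+1}-z_i)+o(A_i).
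\end{equation}
Up to the remainders, the two sequences $\eta_{j,i}-g_jv_i$ have the same initial value and obey the same stable recursion. Hence they agree up to $o(A_i)$. Together with $\eta_{\tau_i,i}=z_i-\beta z_{i-1}$, this proves \eqref{eq:SecondEta} up to index $k+1$. Substitution in \eqref{eq:Common} yields
\begin{equation} \label{eq:q}
(1-c')(q_{k+1}+Uq_k)=F_k+o(A_k).
\end{equation}

We have $|F_k|\le C_FA_k$ with $C_F$ independent of $K$ and $\varepsilon$. Fix $K$ with $(1-c')(U-1)K>2C_F$, and take $\varepsilon$ small. By \eqref{eq:q}, $q_k=\pm KA_k$ then implies $\mp q_{k+1}>KA_{k+1}$.

Since the switching is prescribed, each $q_k$ is continuous in $z_1$. Let $I_1=[-KA_1,KA_1]$. Suppose $I_k$ is a compact interval on which $|q_i|\le KA_i$ for all $i\le k$, and on which $q_k$ takes both values $\pm KA_k$. By the intermediate value theorem, $q_{k+1}$ maps some compact subinterval $I_{k+1}$ onto $[-KA_{k+1},KA_{k+1}]$. Choose $z_1\in\bigcap_kI_k$. Then \eqref{eq:SecondEta} and \eqref{eq:q} hold for every $k$. Solve \eqref{eq:q} for $q_k$ and iterate. Since $|q_i|\le KA_i$ and $U>1+\varepsilon$, this gives \eqref{eq:SecondZ}.
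\end{proof}

\subsection{Convergence Analysis}

The main result of this article is the following.

\begin{theorem} \label{thm:Slow}
Consider \eqref{eq:Plant}--\eqref{eq:Update} under Assumptions \ref{asm:Plant} and \ref{asm:Task}, with $T\ge2$ and $M=2$. Use either criterion \eqref{eq:Case1} or \eqref{eq:Case2}, with ties resolved in favor of the model in use. Assume that $\partial\xi/\partial x_n$ exists and is nonzero at $x_m(1)$. Put $\Gamma=\min\{b(0),b(1)\}/\bmin$, and suppose that one of the following holds:
\begin{enumerate}
\item The damping condition \eqref{eq:Damping} holds at $t=0,1$, and $\Gamma>\Gamma_0$, where $\Gamma_0$ is a constant depending only on $\beta$, $\lambda(0)$ and $\lambda(1)$.
\item $\Gamma>2$ and $\max\{\beta,\lambda(0),\lambda(1)\}\le\kappa_0$, where $\kappa_0>0$ is a constant depending only on $\Gamma$.
\end{enumerate}
Then, for every profile $A_k$, there are initial estimates for which $|e_{n,k}(1)|\asymp A_k$.
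\end{theorem}

\begin{proof}
Part 1 gives a condition under which the criterion reproduces the prescribed switching. Parts 2 and 3 meet this condition in the two situations of the theorem.

\proofpart{Part 1: Reduction to a Sign Condition:}
Prescribe $\tau_k=\sigma_k$ in Case 1, and $\tau_k=1$ in Case 2. We will take $0<g_1<g_2$. Let $D=g_2-g_1$, and let $\bar g$ equal $g_2$ in Case 1 and $g_1$ in Case 2. Define
$$
V_k=(-1)^{k-1}v_k,\qquad Z_k=(-1)^kz_k,\qquad H_k=Z_k+\beta Z_{k-1}+(g_{\tau_k}-g_1)V_k.
$$
By Lemma \ref{lem:Second}, $(-1)^k\eta_{1,k}=H_k+o(A_k)$ and $(-1)^k\eta_{2,k}=H_k-DV_k+o(A_k)$. Moreover, $Z_0=0$ and
\begin{equation} \label{eq:Z}
Z_k=\nu Z_{k-1}+\frac{1}{(1-c')U}\sum_{i\ge0}U^{-i}\left(g_{\tau_{k+i+1}}V_{k+i+1}+\lambda'g_{\tau_{k+i}}V_{k+i}\right)+o(A_k).
\end{equation}
Put
$$
\Delta_k=\begin{dcases}(c_2^2-c_1^2)w_k^2+DV_k(DV_k-2H_k)&\text{in Case 1},\\ DV_k(DV_k-2H_k)&\text{in Case 2}.\end{dcases}
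$$
We claim that it suffices to achieve $|y_k|\asymp|w_k|\asymp A_k$ and, with $C$ independent of $\varepsilon$,
\begin{equation} \label{eq:Sign}
\Delta_k\ge A_k^2/C\ \text{ if }\sigma_{k+1}=1,\qquad \Delta_k\le-A_k^2/C\ \text{ if }\sigma_{k+1}=2.
\end{equation}

In Case 1, the criterion value of model 2 minus that of model 1, after iteration $k$, is $\Delta_k+o(A_k^2)$. Hence $j_{k+1}^*=\sigma_{k+1}$. In Case 2, $c_1|w_k|<c_2|w_k|$ gives $j_k^*(1)=1=\tau_k$. Next, $\eta_{2,k}^2-\eta_{1,k}^2=\Delta_k+o(A_k^2)$ gives $j_k^*(2)=\sigma_{k+1}$. Any later comparisons in that iteration are ties, so $j_k^*(T)=\sigma_{k+1}$. In both cases, induction on $k$ shows that the actual closed loop follows the prescribed one.

\proofpart{Part 2: Large $\Gamma$:}
Let $c_\star=c_\star(0)$ and $m_\star=(1+\lambda)/2$, so that $(1-\beta)m_\star-\lambda=1-c_\star$. By \eqref{eq:First} and \eqref{eq:Ratio},
$$
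-\frac{y_{k+1}}{y_k}=G(c_{\sigma_{k+1}},m_k)+o(1),\qquad G(c,m)\define\frac{c}{1-c}\left(1-\beta-\frac{\lambda}{m}\right)-\beta.
$$
Direct calculation gives $G(c_\star,m_\star)=1$, $f_{c_\star}(m_\star)=m_\star$ and $f_{c_\star}'(m_\star)=\beta\lambda/(1-c_\star)<1$. We can therefore choose $m_0\in(1/2,m_\star)$ close to $m_\star$, and then $c_1<c_\star$ close to $c_\star$, so that
$$
(1-\beta)m_0>\lambda,\qquad f_{c_1}(m_0)>m_0,\qquad G(c_1,m_0)>0.9.
$$
In particular, $c_1>m_0$. The constant $c_2$ will be close to $1$. Put $\Lambda=G(c_2,m_0)/2$, which tends to infinity as $c_2\to1$, and require $\Lambda\ge2$.

With $Y_k=|y_k|$, define the switching sequence by
$$
\sigma_{k+1}=2\ \text{ if }Y_k<A_k,\qquad \sigma_{k+1}=1\ \text{ otherwise}.
$$
As long as $y_k=O(A_k)$, equation \eqref{eq:Ratio} keeps $m_k$ in $[m_0,1]$. The sign of $y_k$ is then $(-1)^{k-1}$, and
\begin{equation} \label{eq:Growth}
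0.9\le\frac{Y_{k+1}}{Y_k}\le\frac{1}{1-c_1}\ \text{ if }\sigma_{k+1}=1,\qquad
\Lambda\le\frac{Y_{k+1}}{Y_k}\le\frac{1}{1-c_2}\ \text{ if }\sigma_{k+1}=2.
\end{equation}
These bounds give $Y_k\ge A_k/2$ by induction. A step with model 2 ends with $Y_{k+1}\le A_k/(1-c_2)$. Since $c_1<c_\star$, a step with model 1 contracts a fixed norm of $(w_k,y_k)$ by a fixed factor. For small $\varepsilon$, it therefore does not increase that norm divided by $A_k$. Thus $Y_k/A_k$ has an upper bound independent of $k$ and $\varepsilon$. This closes the induction and proves $Y_k\asymp|w_k|\asymp A_k$.

By \eqref{eq:v}, $V_{k+1}=Y_{k+1}+Y_k-\lambda'V_k$, with $V_1=Y_1/c_1$. Using $\lambda'\le1/2$ and $Y_{k+1}\ge0.9Y_k$, induction gives
$$
Y_k/3\le V_k\le3Y_k,\qquad\text{and hence}\qquad V_k/3\le|w_k|\le6V_k.
$$

As $c'\to1$, we have $(1-c')U\to1-\beta-\lambda'$ and $\nu\to\beta\lambda'/(1-\beta-\lambda')<1/3$. Once $c_2$ is fixed, we can thus choose $c'>c_\star(1)$ with
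$$
U\ge\frac{2}{1-c_2},\qquad \nu\le\frac12,\qquad \frac{1-\beta-\lambda'}{2}\le(1-c')U\le1.
$$
The terms of the series in \eqref{eq:Z} are positive. By \eqref{eq:Growth}, its sum lies between $g_1Y_{k+1}/3$ and $10\bar gY_{k+1}$. Solving \eqref{eq:Z} with $\nu\le1/2$ and $Y_k\le Y_{k+1}/0.9$ gives
$$
g_1Y_{k+1}/3+o(A_k)\le H_k\le C_0\bar gY_{k+1}+o(A_k),
$$
where $C_0$ depends only on $\beta$ and $\lambda'$. For small $\varepsilon$, it follows that
\begin{equation} \label{eq:H}
H_k\le C_1\bar gV_k\ \text{ if }\sigma_{k+1}=1,\qquad H_k\ge g_1\Lambda V_k/10\ \text{ if }\sigma_{k+1}=2.
\end{equation}
Here $C_1=4C_0/(1-c_1)$ does not depend on $g_1$, $g_2$, $c_2$ or $c'$.

In Case 2, take $g_1=1$ and $D=3C_1$, and choose $c_2$ with $\Lambda\ge20C_1$. By \eqref{eq:H}, $DV_k-2H_k$ is at least $C_1V_k$ if $\sigma_{k+1}=1$, and at most $-C_1V_k$ otherwise. This is \eqref{eq:Sign}.

In Case 1, take $g_1=g$ and $g_2=2g$, and require $c_2^2-c_1^2\ge(1-c_1^2)/2$. Then
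$$
\frac{\Delta_k}{V_k^2}\ge\frac{1-c_1^2}{18}-4C_1g^2\ \text{ if }\sigma_{k+1}=1,\qquad
\frac{\Delta_k}{V_k^2}\le36+g^2-\frac{g^2\Lambda}{5}\ \text{ if }\sigma_{k+1}=2.
$$
Choose $g$ small enough to make the first bound positive, and then $c_2$ close enough to $1$ to make the second negative. This again gives \eqref{eq:Sign}.

The constants $c_2$ and $c'$ depend only on $\beta$, $\lambda$, $\lambda'$ and the criterion. The requirements on $\bmin$ in Section \ref{sec:Initial} hold once $\Gamma$ exceeds both $1/(1-c_2)$ and $1/(1-c')$. The largest of these values over the two criteria serves as $\Gamma_0$.

\proofpart{Part 3: Every $\Gamma>2$:}
Model 2 is now only weakly expanding, so we use it in long runs. Fix $c\in(1/2,1-1/\Gamma)$, and put
$$
c_2=c'=c,\qquad c_1=\frac cN,\qquad U_0=\frac{c}{1-c}>1,\qquad \varrho=\frac{1-c}{1-c_1}.
$$
Here $N\ge6$ is an integer large enough that
\begin{equation} \label{eq:N}
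\varrho<1/2,\qquad U_0\varrho/N<1,\qquad U_0^{N+2}\varrho^2/N^2>1.
\end{equation}
Writing $c_i/(1-c_j)=U_0\mu_{ij}$, we have
$$
\mu_{11}=\varrho/N,\qquad \mu_{12}=1/N,\qquad \mu_{21}=\varrho,\qquad \mu_{22}=1.
$$
For small $\kappa_0$, the damping condition holds at $t=0,1$, and $c>c_\star(1)$. Below, $\approx$ denotes equality up to an error that can be made as small as desired, uniformly in $k$. This is done by taking first $\kappa_0$ small, depending only on $c,N,g_1,g_2$, and then $\varepsilon$ small. As long as $y_k=O(A_k)$, induction in \eqref{eq:Ratio} gives
\begin{equation} \label{eq:Ideal}
m_k\approx c_{\sigma_k},\qquad -w_{k+1}/w_k\approx U_0\mu_{\sigma_k\sigma_{k+1}}.
\end{equation}

Let $W_k=|w_k|/A_k$, so that $W_1=1$. Define $\sigma$ by alternating runs, starting with model 1. A run of 1's ends as soon as its length is at least two and $W_k<1$. Each run of 2's has length $N$.

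By \eqref{eq:N}, $W_k$ decreases geometrically within a run of 1's, so every such run ends. We claim that it ends with $W_k\ge U_0\mu_{11}/2$. For the first run, and for any run longer than two, this holds because $W_{k-1}\ge1$. Any other run ends $N+2$ steps after the previous run of 1's. These steps multiply $W_k$ by approximately $U_0^{N+2}\varrho^2/N^2>1$, and the claim follows by induction. Between the end of one run of 1's and the start of the next, there are only $N+1$ steps. So $W_k$ stays between positive constants depending only on $c$ and $N$. This closes the induction and proves $|y_k|\asymp|w_k|\asymp A_k$.

By \eqref{eq:First} and \eqref{eq:v},
$$
v_{k+1}-w_{k+1}=\lambda'(v_k-w_k)+(\lambda'-\lambda)w_k+o(A_k),\qquad v_1=w_1.
$$
Hence $V_k/|w_k|\approx1$. Define
$$
X_k=\sum_{i\ge1}\ \prod_{l=k}^{k+i-1}\mu_{\sigma_l\sigma_{l+1}},\qquad\text{so that}\qquad X_k=\mu_{\sigma_k\sigma_{k+1}}(1+X_{k+1}).
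$$
All factors are at most $1$, and any $N$ consecutive factors include one below $1/2$. Thus $X_k\le2N$ for every $k$, and consequently $X_k\le3$ whenever $\sigma_k=1$. Now consider the four values of $(\sigma_k,\sigma_{k+1})$.
\begin{itemize}
\item For $(1,1)$, we have $X_k\le4\varrho/N\le1/3$.
\item For $(2,1)$, the next pair is $(1,1)$, so $X_k\le\frac12\cdot\frac43=2/3$.
\item For $(2,2)$, we have $X_k=1+X_{k+1}\ge1$.
\item For $(1,2)$, the first $N$ terms of the series equal $1/N$, so $X_k\ge1$.
\end{itemize}
In summary,
\begin{equation} \label{eq:X}
X_k\le2/3\ \text{ if }\sigma_{k+1}=1,\qquad X_k\ge1\ \text{ if }\sigma_{k+1}=2.
\end{equation}

As $\kappa_0\to0$, we have $U\to U_0$ and $\nu\to0$. After division by $V_k$, the series in \eqref{eq:Z} has uniformly small tails, because $V_k\asymp A_k$. The series for $X_k$ has uniformly small tails too. Applying \eqref{eq:Ideal} term by term gives
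$$
\frac{H_k}{V_k}\approx\frac{g_1X_k}{1-c}+O(\bar g-g_1),
$$
where the constant in $O(\cdot)$ depends only on $c$ and $N$.

In Case 2, take $g_1=1-c$ and $D=5/3$. Then $\Delta_k/V_k^2\approx\frac53\left(\frac53-2X_k\right)$. In Case 1, take $g_1=(1-c)g$ and $D=3(c^2-c_1^2)/(5g)$. Then
$$
\Delta_k/V_k^2\approx(c^2-c_1^2)\left(1-\tfrac65X_k\right)+O(D^2),
$$
and we fix $g$ large, depending only on $c$ and $N$. In both cases the leading term changes sign at $X_k=5/6$, so \eqref{eq:X} gives \eqref{eq:Sign}. All of $c,N,g_1,g_2$ were chosen in terms of $\Gamma$, and therefore so is $\kappa_0$.
\end{proof}

\begin{corollary} \label{cor:Sharp}
Under the hypotheses of Theorem \ref{thm:Slow}, for every sequence $\alpha_k$ in $\ell_2$ there are initial estimates for which $\alpha_k/|e_{n,k}(1)|\to0$. There are also initial estimates for which $e_{n,k}(1)$ lies in no $\ell_q$ with $q<2$.
\end{corollary}

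\begin{proof}
We may assume $\alpha_k\ge1/k$. Choose $L_i\ge1$ with $L_i\to\infty$ and $\sum L_i^2\alpha_i^2<\infty$, and put
$$
A_k^2=\sum_{i\ge1}L_i\alpha_i^2\exp(-|k-i|/L_i).
$$
Then $\sum A_k^2\le3\sum L_i^2\alpha_i^2<\infty$ and $A_k^2\ge L_k\alpha_k^2$. For any $L$, the finitely many terms with $L_i<L$ are geometrically small, and so are negligible compared with $A_k^2\ge k^{-2}$. Every other term changes by a factor between $\exp(-1/L)$ and $\exp(1/L)$ when $k$ increases by one. Thus $A_k$ is a profile, and Theorem \ref{thm:Slow} proves the first claim. For the second, take $A_k=1/(\sqrt k\log(k+1))$.
\end{proof}

By Lemma \ref{lem:Basic}, the tracking error is always in $\ell_2$. Under the hypotheses of Theorem \ref{thm:Slow}, a nonnegative sequence is therefore an eventual lower bound for the error of some two-model trajectory if and only if it is square-summable.

\section{Examples} \label{sec:Examples}

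These examples follow from the theorems and involve no simulation.

\subsection{Example 1: Benchmark Plants}

The first example of \cite{PMG} is
\begin{equation} \label{eq:LTI}
x_k(t+1)=0.5x_k(t)+u_k(t),
\end{equation}
with $T=100$, $\beta=0.2$, zero initial state, and
$$
x_m(t)=\frac{\pi^2}{10}\left(2-3\sin^3\frac{2\pi t}{100}\right)\sin\frac{2\pi t}{100}.
$$
The reference vanishes only at the samples $0$, $50$ and $100$. Hence $x_m(t)$ and $\bar u(t)$ never vanish together, and the damping condition holds at every $t$. Also, $\xi(x)=x$ has a nonzero derivative.

One model therefore converges geometrically for every admissible $\bmin$, and any number of models do so if $\bmin>0.6$. If $\bmin$ is small enough, however, each criterion admits a pair of models with
$$
|e_k(1)|\asymp\frac{1}{\sqrt k\,\log(k+1)}.
$$
As $\delta\to0$, this pair needs at least a constant times $\delta^{-2}/\log^2(1/\delta)$ iterations to reach accuracy $\delta$. Either member of the pair, used alone, needs $O(\log(1/\delta))$.

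The third example of \cite{PMG} has the same reference and damping gain, with the bounded nonlinearity $\xi(x)=\sin^2x$, with $d=0$, and with $b=3$ at all samples. Since $|x_m(t)|\approx0.12$ for $t=1,49,99$, both the derivative condition and the damping condition hold. The same conclusions follow, with $1.8$ in place of $0.6$.

\subsection{Example 2: The Threshold}

Consider \eqref{eq:LTI} with $T=2$ and a constant reference $x_m(t)=\bar x$. Then $\bphi=[\bar x,\bar x/2,1]^\top$, so $\lambda(t)\to0$ as $|\bar x|\to\infty$. If $\bmin>1/2$, Theorem \ref{thm:Geometric} gives geometric convergence for every $\bar x$, any number of models and every $\beta<2\bmin-1$. If $\bmin<1/2$, Theorem \ref{thm:Slow} produces every profile with two models, for all small enough $\beta$ and large enough $|\bar x|$.

The dividing condition is the familiar contraction condition $|1-b/\hat b|<1$, imposed on every $\hat b\ge\bmin$. A single adaptive model converges geometrically without it. In this regime, switching makes it relevant again.

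\section{Concluding Remarks} \label{sec:Conclusion}

For a repeated task, the two convergence theorems of \cite{PMG} differ in how far they can be improved. For locally Lipschitz nonlinearities and under the damping condition, the single-model theorem can be strengthened to geometric convergence. The rate in the multiple-model theorem cannot be improved in general, even for two models and a first-order linear plant. An accurate bound on the input gain restores geometric convergence, and so does additive hysteresis under the damping condition.

Our slow trajectories start from specially chosen estimates. They do not contradict the simulations in \cite{PMG}, and we have not determined whether random initial estimates give geometric convergence almost surely. Two other questions remain open. One is the exact threshold on $b/\bmin$ for a fixed damping gain and reference, since we locate it only in the limit of small damping and large regressors. The other is the single-model rate when both conditions of Theorem \ref{thm:Geometric} fail.

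\end{document}
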